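# Echoes Between Rounds: Provably Learning the Link Function of the Additive Influence Model without Its Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the additive influence model of Wu et al. (2023), in which $d$ entities are observed for $n$ rounds and respond according to $y_t=Kg(x_t)+\xi_t$. Both the interaction matrix $K$ and the non-linear link $g$ are unknown. Wu et al. showed that $K$ can be learned without knowing $g$. We ask the reverse question: can $g$ be learned without learning $K$?

It can, for every symmetric $K$. Each *pair* of rounds yields a linear equation for $g$ in which $K$ does not appear. We turn these equations into a polynomial-time estimator and prove it minimax optimal up to constants, jointly in $n$, $d$, the noise level and the effective rank of $K$. In the setting of Wu et al. with scalar features, the optimal $L^2$ error is $(n\min\{n,d\})^{-1/3}$. Their guarantee requires $n\ge d$ and is at best $\tilde O(d^{-2/19})$. Symmetry is essential: without it, no estimator is consistent when $n=O(\sqrt d)$, however small the noise.

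## 1 Introduction

We study how to learn a non-linear signal that is seen only after it has spread through an unknown network. In the additive influence model, entity $j$ has features $x_{t,j}$ in round $t$ and emits the signal $g(x_{t,j})$. The response of entity $i$ is

$$y_{t,i}=\sum_{j\le d}K_{ij}\,g(x_{t,j})+\xi_{t,i}.\tag{1}$$

Wu et al. take $K_{ij}=\kappa(z_i,z_j)$ for a kernel $\kappa$ and latent positions $z_i$. They estimate $K$ from the responses and then fit $g$. If the goal is to find out how the features act, this order meets two obstacles.

**1. Too few rounds.** Their guarantees need $n\ge d$, and systems often have more entities than rounds. When $n\ll d$, a general symmetric $K$ cannot be estimated at all.

**2. Inherited error.** Their bound for $g$ contains the estimation error of $K$, which dominates it.

**Our approach & contributions.** Write $g_t=(g(x_{t,1}),\dots,g(x_{t,d}))$. If $K$ is symmetric, then $g_t^\top Kg_u=g_u^\top Kg_t$. In the absence of noise this says

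$$y_t^\top g_u=y_u^\top g_t\qquad\text{for all rounds }t\ne u.\tag{2}$$

These $\binom n2$ *reciprocity equations* are linear in $g$ and free of $K$. We show that, in the minimax sense, they carry all the information about $g$ up to constants.

- We estimate $g$ for an arbitrary symmetric $K$, with no assumption of positivity, sparsity, low rank or $n\ge d$ (Prop. 4.1). At a fixed noise-to-signal ratio, the number of rounds needed for a given accuracy is bounded independently of $d$.
- We prove a matching lower bound with no logarithmic gap (Prop. 5.1). A separate construction shows optimality within the kernel model of Wu et al. (Prop. 5.2). There the effective sample size is $n\min\{n,d\}$, so it grows *quadratically* in $n$ until $n\approx d$.
- We show that directed interactions require at least order $\sqrt d$ rounds, even when $K$ has rank one (Prop. 5.3).

## 2 Related work and comparison

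*Learning the network first.* The closest work is Wu et al. (2023). For $n\ge d$ and noise variance $O(d)$, they estimate $K$ with mean squared entrywise error $\gamma=\tilde O(1/(d\delta^3)+\delta^{4/5})$. They then estimate $g$ with uniform error $\tilde O(\sqrt\gamma+\sqrt{\ell/n}+1/\ell)$, where $\delta$ and $\ell$ are tunable. The best choice gives $\tilde O(d^{-2/19})$. Even with $\gamma=0$, the bound would be of order $n^{-1/3}$.

Lang et al. (2024) estimate a network jointly with a parametric interaction function, and prove asymptotic normality for a fixed network. Wang, Seroussi and Lu (2023) obtain minimax rates for interaction functions in homogeneous particle systems, where no network is unknown. We know of no earlier minimax rate for $g$ in model (1).

*Reciprocity.* Identity (2) is the Maxwell–Betti principle of elasticity. Cancelling an unknown symmetric medium is also an established way to calibrate antennas. In particular, Nie et al. (2020) fit non-linear hardware responses from pilot signals that the antennas transmit to one another. Our inputs are random and act simultaneously, and the function is non-parametric.

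*Functionals of unlearnable parameters.* Dicker (2014) and Kong and Valiant (2018) estimate the signal strength of a $d$-dimensional regression from about $\sqrt d$ samples, using statistics of sample pairs. Our lower bound for directed interactions has the same mechanism as this $\sqrt d$ threshold. Symmetry removes the threshold.

**Remark.** We borrow two techniques. *(i)* Refining a projection estimate on fresh batches comes from multilevel Monte Carlo approximation (Wasilkowski and Woźniakowski 2007; Krieg 2019). *(ii)* The lower bounds use the van Trees inequality (Gill and Levit 1995), with a weight as in Bobrovsky, Mayer-Wolf and Zakai (1987).

## 3 Problem definition

**Notations.** The features have law $\mathcal D$ on $[-1,1]^k$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathcal D)$, and $h_t\in\mathbb R^d$ has entries $h(x_{t,i})$. For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and spectral norms. Unless stated otherwise, constants $c,C$ and those hidden in $\lesssim$ depend only on $k$, $\mathcal D$ and the Lipschitz constant $L$.

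**Model assumptions.** We observe the features $X$ and responses $Y\in\mathbb R^{n\times d}$ of $n$ rounds of (1).

- *(A.1)* The $x_{t,i}$ are i.i.d. from a known law $\mathcal D$, whose density lies between two positive constants.
- *(A.2)* $g$ belongs to the class $\mathcal G$ of $L$-Lipschitz functions with $\mathbb Eg=0$ and $\|g\|=1$.
- *(A.3)* The $\xi_{t,i}$ are i.i.d. $N(0,\sigma^2)$ and independent of $X$.
- *(A.4)* $K$ is a fixed non-zero symmetric matrix.

Wu et al. use (A.1)–(A.3) in their non-parametric analysis, including the known feature law. The normalization $\|g\|=1$ is implicit in their proofs, and it fixes the scale shared by $g$ and $K$. Assumption (A.4) is weaker than their kernel assumption.

**The estimation problem.** Put $F=\|K\|_F$. For $\rho>0$ and an integer $R\ge1$, let $\mathcal M(\rho,R)$ consist of all triples $(g,K,\sigma)$ as above such that

$$\sigma^2d/F^2\le\rho,\qquad F^4/\|K^2\|_F^2\ge R .$$

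The first ratio is the noise-to-signal ratio of a round. The second is an effective rank, which always lies in $[1,d]$, so $R=1$ imposes no restriction.

The pairs $(g,K)$ and $(-g,-K)$ generate the same data. We therefore use the loss $\operatorname{Dist}(\hat g,g)=\min_\pm\|\hat g\pm g\|$. Define

$$v_n=\frac{\rho}{nd}+\frac{\rho+\rho^2}{n^2},\qquad w_n=\frac1{n\min\{n,R\}},\qquad r_n=v_n^{2/(k+2)}+w_n^{2/k}.$$

We will show that the minimax squared error has order $\min\{1,r_n\}$. One can read $1/v_n$ as an effective sample size, and $1/w_n$ as the number of independent equations in (2).

## 4 Our algorithms

Sec. 4.1 treats general symmetric interactions and Sec. 4.2 specializes to kernels. The proofs are in App. B.

### 4.1 Learning $g(\cdot)$ without $K$

We begin with the intuition. For a centered function $h$ and rounds $t\ne u$, direct calculation gives

$$\tfrac12\,\mathbb E\,(y_t^\top h_u-y_u^\top h_t)^2=(F^2+\sigma^2d)\|h\|^2-F^2\langle g,h\rangle^2 .$$

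On the unit sphere, this reciprocity defect is minimized at $\pm g$. We minimize it by stochastic gradient steps. On a batch of $m$ rounds, with averages taken over ordered pairs $t\neq u$, define

$$
\begin{aligned}
T(h,f)&=\operatorname{avg}\ (y_u^\top h_t)(y_t^\top f_u),\\
B(h,f)&=\operatorname{avg}\Big[(y_t^\top h_u-y_u^\top h_t)(y_t^\top f_u)-\beta\,\frac{|y_t|^2}{d}\,h_u^\top f_u\Big],
\end{aligned}
$$

where $\beta=\mathbf 1\{\rho>1\}$. The last term reduces the variance when the noise is large.

The mean of $T$ is the rank-one form $F^2\langle g,h\rangle\langle g,f\rangle$, so $T$ provides a starting point. However, $T$ fluctuates even without noise. In contrast, the noiseless part of the gradient $B(h,f)$ vanishes *identically* at $h=g$, by (2). Its fluctuations therefore shrink as the iterate improves.

Call $\ell$ *admissible* if it is a power of $2^k$. Let $V_\ell$ be the space of centered functions that are constant on each of $\ell$ congruent subcubes of $[-1,1]^k$. The constants $\ell_0$ and $c_1$ below are fixed in App. B.

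> **Algorithm 1 (recip-gEST).** Input: $X,Y,\rho,R$.
>
> *Step 1. Pilot.* On each of three batches of $\lfloor n/6\rfloor$ rounds, compute the symmetric matrix of $T$ in a fixed orthonormal basis of $V_{\ell_0}$. Let $M$ be the entrywise median, $\lambda$ its top eigenvalue, and $\varphi\in V_{\ell_0}$ a corresponding unit eigenfunction. If $n<12$ or $\lambda\le0$, return any unit element of $V_{\ell_0}$.
>
> *Step 2. Refinement.* Set $p=0$ and $J=\lceil4\log_2n\rceil$. For $j=J,J-1,\dots,1$:
>
> 1. Take $m=\lfloor n/(4j^2)\rfloor$ fresh rounds. Let $\ell$ be the largest admissible number with $\ell_0\le\ell\le\min\{c_1/w_m,\ v_m^{-k/(k+2)}\}$. Skip this $j$ if $m<2$ or no such $\ell$ exists.
> 2. For an orthonormal basis $(f^a)$ of $V_\ell\cap\varphi^\perp$, compute
> $$p^+=\sum_a\Big(\langle p,f^a\rangle-\lambda^{-1}B\big(\varphi+p,\ f^a-\langle p,f^a\rangle\varphi\big)\Big)f^a .$$
> 3. Set $p=p^+/\max\{1,\|p^+\|\}$.
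>
> *Step 3. Output.* Return $\hat g=(\varphi+p)/\|\varphi+p\|$.

The algorithm uses at most $n$ rounds and needs neither $\sigma$ nor $F$. Given the $\mathcal D$-masses of the subcubes, it runs in polynomial time, since $\ell\lesssim n^2$.

**Proposition 4.1.** *For all $n,d,\rho,R$ and all $(g,K,\sigma)\in\mathcal M(\rho,R)$, Algorithm 1 satisfies*

$$\mathbb E\operatorname{Dist}^2(\hat g,g)\lesssim\min\{1,r_n\}.$$

This covers cases in which $K$ cannot be learned. Let $K$ be a symmetric Gaussian matrix as in Fact A.3, let $n=o(d)$, and let $Q$ project onto the orthogonal complement of $g_1,\dots,g_n$. Given $X$, the block $QKQ$ is independent of $Y$, and it carries a $1-o(1)$ fraction of $\mathbb EF^2$. Yet at bounded $\rho$, the estimate of $g$ is consistent as soon as $n\to\infty$.

### 4.2 Kernel interactions

Wu et al. consider Gaussian, inverse multi-quadratic and inner product kernels on a bounded latent space, with $\sigma^2=O(d)$. These matrices are positive semidefinite and have $F\gtrsim d$. For the first two kernels, every entry is bounded below by a positive constant. For the third, the bound holds with probability $1-e^{-\Omega(d)}$, because $F\ge\operatorname{tr}K/\sqrt{\operatorname{rank}K}$.

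**Proposition 4.2.** *Let $K$ be positive semidefinite with $F\ge c_*d$, and let $\sigma^2\le C_*d$. There is a polynomial-time estimator with*

$$\mathbb E\|\hat g-g\|^2\lesssim(n\min\{n,d\})^{-2/(k+2)}+n^{-2/k}.\tag{3}$$

*For $k=1$, its projection $\tilde g$ onto the centered $L$-Lipschitz functions satisfies $\mathbb E\|\tilde g-g\|_\infty\lesssim(n\min\{n,d\})^{-2/9}$. The constants may also depend on $c_*$ and $C_*$.*

For scalar features and $n\ge d$, the expected uniform error is thus $O(d^{-4/9})$, compared with the earlier high-probability bound $\tilde O(d^{-2/19})$.

## 5 Evaluation

We evaluate the algorithm against lower bounds, which are proved in App. C. Throughout, $L$ exceeds a constant depending on $k$ and $\mathcal D$. The bounds hold even if $\sigma$ is known.

**Proposition 5.1 (symmetric interactions).** *For all $n\ge1$, $\rho>0$ and $1\le R\le d/18$,*

$$\inf_{\hat g}\ \sup_{\mathcal M(\rho,R)}\mathbb E\operatorname{Dist}^2(\hat g,g)\gtrsim\min\{1,r_n\}.$$

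Knowing that $K$ comes from latent positions does not improve (3) in the worst case.

**Proposition 5.2 (latent positions).** *Let $\sigma^2=d$ and $K_{ij}=z_iz_j$, where the $z_i$ are i.i.d. uniform on $[s,2s]$. For all $n$ and $d$, the minimax squared error over $g\in\mathcal G$ and $s\in[1,2]$ has the order of the right side of (3). If $K/F$ is revealed to the learner, it has order $(nd)^{-2/(k+2)}+n^{-2/k}$.*

**Proposition 5.3 (directed interactions).** *Replace (A.4) by the assumption that $K$ has rank one. For every $\rho>0$ and $n\le cd$, the minimax squared error subject to $\sigma^2d\le\rho F^2$ is $\gtrsim\min\{1,d/n^2\}^{2/(k+2)}$.*

The table lists the resulting $L^2$ errors for $k=1$, $\sigma^2=d$ and $F\gtrsim d$.

| Setting | $n\le cd$ | $n\ge d$ |
|---|---|---|
| Kernel $K$, upper bound of Wu et al. | none | $\tilde O(d^{-2/19})$ |
| Unknown symmetric $K$, exact order | $n^{-2/3}$ | $(nd)^{-1/3}$ |
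| $K$ known up to scale, exact order | $(nd)^{-1/3}+n^{-1}$ | $(nd)^{-1/3}$ |
| Unknown directed $K$, lower bound | $\min\{1,d/n^2\}^{1/3}$ | not considered |

Once $n\ge d$, not knowing a symmetric $K$ costs only a constant factor.

## 6 Conclusion

The link function of the additive influence model can be learned at the minimax rate without estimating the interactions, provided they are symmetric. We claim optimality only for $L^2$ loss. Our kernel lower bound uses the inner product kernel, and leaves open whether knowing a particular Gaussian kernel helps. Adaptation to $\rho$ and $R$, and dependent features, also remain open.

## Appendix A. Background

Every $g\in\mathcal G$ has $\|g\|_\infty\le2\sqrt kL$. Let $\Pi_\ell$ be the orthogonal projection onto $V_\ell$. Each subcube has diameter $\lesssim\ell^{-1/k}$ and mass $\gtrsim1/\ell$. Hence, for any orthonormal family $(f^a)$ in $V_\ell$,

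$$\|g-\Pi_\ell g\|\lesssim\ell^{-1/k},\qquad\sup_x\sum_af^a(x)^2\lesssim\ell.\tag{4}$$

Write $\omega(h,f)=\|hf\|^2+\|h\|^2\|f\|^2$. Since $g$ is bounded, $\omega(g,h)\lesssim\|h\|^2$.

**Lemma A.1.** *Let $h,f$ be bounded and centered, and let $M,M'$ be fixed matrices of compatible sizes.*

1. $\mathbb E\,h_t^\top Mf_t=\langle h,f\rangle\operatorname{tr}M$ *and* $\operatorname{Var}(h_t^\top Mf_t)\le2\omega(h,f)\|M\|_F^2$.
2. $\mathbb E\,|Mh_t|^2|M'f_t|^2\le3\omega(h,f)\|M\|_F^2\|M'\|_F^2$.

*Proof.* By independence, the variance equals

$$\operatorname{Var}(hf)\sum_iM_{ii}^2+\sum_{i\ne j}\big(M_{ij}^2\|h\|^2\|f\|^2+M_{ij}M_{ji}\langle h,f\rangle^2\big).$$

This gives the first claim. Applying it to $ab^\top$ gives $\mathbb E(a^\top h_t)^2(b^\top f_t)^2\le3\omega(h,f)|a|^2|b|^2$. Now sum over the rows $a$ of $M$ and $b$ of $M'$. ∎

**Lemma A.2.** *Let $q_{tu}$ be a fixed square-integrable function of rounds $t$ and $u$. On a batch of $m\ge2$ rounds,*

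$$\operatorname{Var}(\operatorname{avg}q_{tu})\le\frac2m\big(\operatorname{Var}\mathbb E[q_{tu}\mid t]+\operatorname{Var}\mathbb E[q_{tu}\mid u]\big)+\frac4{m^2}\mathbb Eq_{tu}^2 ,$$

*where conditioning on $t$ means conditioning on the features and noise of round $t$.*

*Proof.* Use Hoeffding's decomposition of $q_{tu}$ into its mean, two centered conditional means and a remainder. The remainders are orthogonal to the other parts. They are also orthogonal to each other unless they involve the same unordered pair. ∎

We use the following standard bounds (Vershynin 2012, Theorem 5.39 and Corollary 5.35; Davidson and Szarek 2001, Theorem II.11; and the chi-square tail bound).

**Fact A.3.**

1. Let $S\in\mathbb R^{n\times d}$ have i.i.d. centered, unit-variance entries bounded by a constant. If $n\le c_0d$, then $\Pr[\sigma_{\min}(S)\le\sqrt d/2]\le2e^{-cd}$.
2. Let $G$ be a $d\times d$ standard Gaussian matrix. Then $\mathbb E\|G\|_2^4\lesssim d^2$. With probability at least $1-Ce^{-cd}$, the matrix $K=(G+G^\top)/\sqrt2$ has $\|K\|_F^2\ge d^2/2$ and $\|K\|_2\le3\sqrt d$.

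## Appendix B. Estimation of $g(\cdot)$

### B.1 Proof of Proposition 4.1

The algorithm is invariant under rescaling $Y$, so assume $F=1$. Then $\sigma^2\le\rho/d$ and $\|K^2\|_F^2\le1/R$. The loss is bounded and $r_n\ge n^{-4}$, so we may also assume that $r_n\le1$ and that $n$ exceeds a large constant. The proof has four steps.

**Step 1. Moments of $T$ and $B$.**

**Lemma B.1.** *Let $h,f$ be bounded and centered. Then*

$$\mathbb ET(h,f)=\langle g,h\rangle\langle g,f\rangle,\qquad\operatorname{Var}T(h,f)\lesssim(v_m+w_m)\,\omega(h,f).$$

*If also $\langle h,f\rangle=0$, then for every real $b$,*

$$\mathbb EB(h,f)=-\langle g,h\rangle\langle g,f\rangle,\qquad\operatorname{Var}B(h,f)\lesssim w_m\,\omega(h-bg,f)+v_m\,\omega(h,f).$$

*Proof.* Substitute $y_t=Kg_t+\xi_t$, and put $\omega=\omega(h,f)$ and $\delta_t=\sigma^2-\beta|y_t|^2/d$. The summand of $T$ is the sum of rows 1–4 below. The summand of $B$ is the sum of rows 5–8 minus rows 1–4. Only rows 6–8 use $\langle h,f\rangle=0$.

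| | $q_{tu}$ | $\mathbb E[q_{tu}\mid t]$ | $\mathbb E[q_{tu}\mid u]$ | $\mathbb Eq_{tu}^2\lesssim$ |
|---|---|---|---|---|
| 1 | $(g_u^\top Kh_t)(g_t^\top Kf_u)$ | $\langle g,f\rangle h_t^\top K^2g_t$ | $\langle g,h\rangle g_u^\top K^2f_u$ | $\omega$ |
| 2 | $(\xi_u^\top h_t)(g_t^\top Kf_u)$ | $0$ | $\langle g,h\rangle\xi_u^\top Kf_u$ | $\rho\omega$ |
| 3 | $(g_u^\top Kh_t)(\xi_t^\top f_u)$ | $\langle g,f\rangle\xi_t^\top Kh_t$ | $0$ | $\rho\omega$ |
| 4 | $(\xi_u^\top h_t)(\xi_t^\top f_u)$ | $0$ | $0$ | $\rho^2\omega$ |
| 5 | $(g_t^\top Kh_u)(g_t^\top Kf_u)$ | $\langle h,f\rangle g_t^\top K^2g_t$ | $h_u^\top K^2f_u$ | $\omega$ |
| 6 | $(\xi_t^\top h_u)(g_t^\top Kf_u)+(g_t^\top Kh_u)(\xi_t^\top f_u)$ | $0$ | $0$ | $\rho\omega$ |
| 7 | $h_u^\top(\xi_t\xi_t^\top-\sigma^2I)f_u$ | $0$ | $0$ | $\rho^2\omega$ |
| 8 | $\delta_t\,h_u^\top f_u$ | $0$ | $(\mathbb E\delta_t)h_u^\top f_u$ | $d\,\omega\,\mathbb E\delta_t^2$ |

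The conditional means follow from Lemma A.1(1), and they give both expectations in the statement. The last column follows by integrating out the noise and applying Lemma A.1(2):

- Row 1 is at most $3\omega(h,g)\,\mathbb E|Kg_u|^2|Kf_u|^2\lesssim\omega$.
- Row 2 equals $\sigma^2\|f\|^2\,\mathbb E|h_t|^2|Kg_t|^2\lesssim\sigma^2d\,\omega$. Rows 3 and 6 are bounded in the same way.
- Row 4 equals $\sigma^4d^2\|h\|^2\|f\|^2$.
- Row 5 is $\lesssim\mathbb E|Kh_u|^2|Kf_u|^2\lesssim\omega$.
- Row 7 is at most $2\sigma^4\,\mathbb E|h_u|^2|f_u|^2\lesssim\sigma^4d^2\omega$.
- Row 8 equals $d\,\|hf\|^2\,\mathbb E\delta_t^2$.

Now apply Lemma A.2 to each row. In rows 1 and 5 the conditional means have variance $\lesssim\omega/R$, so these rows contribute $O(w_m\omega)$. In rows 2 and 3 they have variance at most $\sigma^2\omega\le\rho\omega/d$. Hence rows 2–4, 6 and 7 contribute $O(v_m\omega)$.

For row 8 there are two cases. If $\rho\le1$, then $d\delta_t^2=d\sigma^4\le\rho/d$. If $\rho>1$, then $\mathbb E\delta_t=-1/d$, so $d(\mathbb E\delta_t)^2\le\rho/d$. In that case also $\mathbb E|y_t|^4\lesssim\rho^2$, so $d\,\mathbb E\delta_t^2\lesssim\rho^2$. Either way, row 8 contributes $O(v_m\omega)$.

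Finally, row 5 minus row 1 equals $(g_t^\top Kh_u-g_u^\top Kh_t)(g_t^\top Kf_u)$. Because $K$ is symmetric, this is unchanged when $h$ is replaced by $h-bg$. Its contribution is therefore $O(w_m\,\omega(h-bg,f))$. ∎

**Step 2. The pilot is accurate.** Let $\eta=10^{-3}$. By (4), fix an admissible $\ell_0$ such that $\|g-\Pi_{\ell_0}g\|\le\eta$ for all $g\in\mathcal G$.

By Lemma B.1 and Chebyshev's inequality, an entry of one batch matrix misses its mean by more than $\eta/\ell_0$ with probability $O(v_n+w_n)$. The median misses only if two batches do. So, outside an event of probability $O((v_n+w_n)^2)=O(r_n)$, the operator $M$ is within $\eta$ of $\Pi_{\ell_0}g\otimes\Pi_{\ell_0}g$ in operator norm. It is then within $3\eta$ of $g\otimes g$.

Condition on such a pilot, and put $\alpha=\langle g,\varphi\rangle$. Replacing $(g,K)$ by $(-g,-K)$ if necessary, assume $\alpha\ge0$. Since $\lambda=\langle\varphi,M\varphi\rangle$ is the top eigenvalue,

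$$|\lambda-1|\le3\eta,\qquad\alpha^2\ge\lambda-3\eta\ge1-6\eta.\tag{5}$$

The target of the refinement is $p^*=g/\alpha-\varphi$. It is orthogonal to $\varphi$ and has norm at most $0.08$.

**Step 3. Each update contracts.** Condition also on the current $p$, which satisfies $p\perp\varphi$ and $\|p\|\le1$. Put $h=\varphi+p$ and $\tilde f^a=f^a-\langle p,f^a\rangle\varphi$. Then

$$\langle h,\tilde f^a\rangle=0,\qquad\langle g,\tilde f^a\rangle=-\alpha\langle p-p^*,f^a\rangle,\qquad h-g/\alpha=p-p^*.$$

By Lemma B.1,

$$\lambda^{-1}\mathbb EB(h,\tilde f^a)=\tau\langle p-p^*,f^a\rangle,\qquad\tau=\alpha\langle g,h\rangle/\lambda.$$

We have $|\langle g,h\rangle-\alpha|\le0.08$, so (5) gives $|1-\tau|\le0.1$.

Since $\varphi\in V_\ell$, (4) gives $\sup_x\sum_a\tilde f^a(x)^2\lesssim\ell$. Thus $\sum_a\omega(\chi,\tilde f^a)\lesssim\ell\|\chi\|^2$ for any function $\chi$. Use Lemma B.1 with $b=1/\alpha$, and add the squared bias to the variance:

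$$\mathbb E\|p^+-p^*\|^2\le(0.01+C\ell w_m)\|p-p^*\|^2+C\ell v_m+\alpha^{-2}\|g-\Pi_\ell g\|^2 .$$

Choose $c_1$ so that $Cc_1\le0.49$. By the choice of $\ell$, both $\ell v_m$ and $\ell^{-2/k}$ are $O(r_m)$. Projecting onto the unit ball does not increase the distance to $p^*$. The new iterate therefore satisfies

$$\mathbb E\|p_{\rm new}-p^*\|^2\le\tfrac12\|p-p^*\|^2+Cr_m.\tag{6}$$

If the update is skipped for lack of a suitable $\ell$, then $r_m\gtrsim1$. In that case (6) still holds, because $\|p-p^*\|\le2$.

**Step 4. Summing the recursion.** For large $n$, every batch size satisfies $m_j\ge\max\{2,n/(8j^2)\}$. Hence $r_{m_j}\le(8j^2)^4r_n$. Iterating (6), the final $p$ satisfies

$$\mathbb E\|p-p^*\|^2\le2^{-J}+C\sum_{j\ge1}2^{1-j}(8j^2)^4r_n\lesssim r_n ,$$

since $2^{-J}\le n^{-4}\le r_n$. Normalizing gives $\|\hat g-g\|\le2\|p-p^*\|$. Adding the failure probability from Step 2 completes the proof. ∎

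### B.2 Proof of Proposition 4.2

Run Algorithm 1 on half of the rounds, with $\rho=C_*/c_*^2$ and $R=1$. This gives (3) for the loss $\operatorname{Dist}$.

To fix the sign, split the remaining rounds into three batches. Average $y_t^\top\hat g_t$ over each batch, and multiply $\hat g$ by the sign of the median. By Lemma A.1, each average has mean $\langle g,\hat g\rangle\operatorname{tr}K$ and variance $O(F^2/n)$. Positivity of $K$ gives $\operatorname{tr}K\ge F$.

If $\operatorname{Dist}(\hat g,g)\le1$, then $|\langle g,\hat g\rangle|\ge1/2$, so the sign is wrong with probability $O(n^{-2})$. Otherwise, either sign has squared error at most $4\operatorname{Dist}^2(\hat g,g)$. This proves (3).

Now let $k=1$. Projection onto a closed convex set containing $g$ does not increase the $L^2$ error. The function $f=\tilde g-g$ is centered and $2L$-Lipschitz. So $|f|\ge\|f\|_\infty/2$ on an interval of length $\|f\|_\infty/(4L)$, which gives $\|f\|_\infty^3\lesssim\|f\|^2$. Jensen's inequality finishes the proof. ∎

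## Appendix C. Lower bounds

### C.1 Building blocks

**A prior on $g$.** Fix a centered Lipschitz function $\psi^0$ of unit norm, supported where the first coordinate is negative. For an integer $\ell\ge1$, choose $\ell$ disjoint cubes of side $\asymp\ell^{-1/k}$ in $[0,1]^k$. On the $a$-th cube, let $\psi^a$ be a weighted difference of two disjoint tent functions, with mean zero and unit norm. By (A.1), $\|\psi^a\|_\infty\lesssim\sqrt\ell$, and the Lipschitz constant of $\psi^a$ is $O(1/\epsilon)$, where $\epsilon=\ell^{-1/2-1/k}$.

Draw $\theta_1,\dots,\theta_\ell$ independently from the density $\epsilon^{-1}\cos^2(\pi\theta/2\epsilon)$ on $[-\epsilon,\epsilon]$, and call the joint density $\mu$. Then $|\theta|\le1$ and $\mathbb E|\nabla\log\mu|^2=\pi^2\ell/\epsilon^2$. Set

$$N=\sqrt{1+|\theta|^2},\qquad g^\theta=\frac{\psi^0+\sum_a\theta_a\psi^a}{N},\qquad h^a=\frac{\partial g^\theta}{\partial\theta_a}=\frac{\psi^a}N-\frac{\theta_ag^\theta}{N^2}.$$

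For $L$ large enough, $g^\theta\in\mathcal G$. Each $h^a$ is centered and orthogonal to $g^\theta$. Moreover $\|h^a\|\le1$ and $\sup_x\sum_ah^a(x)^2\lesssim\ell$.

Let $S,H^a,\Psi^a\in\mathbb R^{n\times d}$ hold the values of $g^\theta,h^a,\psi^a$ at the features, so that $Y=SK^\top+\Xi$ with noise matrix $\Xi$. Every entry of $H^aS^\top$ is a sum of $d$ independent centered terms of bounded variance. On the diagonal, this uses $h^a\perp g^\theta$. Hence

$$\mathbb E\|H^aS^\top\|_F^2\lesssim n^2d.\tag{7}$$

**A projected van Trees inequality.** The next lemma lets us discard data-dependent directions in which the information is large.

**Lemma C.1.** *Suppose that, given $(\theta,X)$, the responses have a positive density $p_\theta$ that is smooth in $\theta$, with score $\mathsf s=\nabla_\theta\log p_\theta(Y)$. Let $P(X,Y)$ be an orthogonal projector on $\mathbb R^\ell$ of rank at least $\ell/2$. Let $\chi(\theta,X)\in[0,1]$ be Lipschitz in $\theta$, with $\mathbb E\chi\ge1/2$. If*

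$$\mathbb E|\chi P\mathsf s|^2+\mathbb E|\nabla\chi|^2\le\ell\,\mathcal I\qquad\text{and}\qquad\mathcal I\lesssim\ell^{1+2/k},$$

*then every estimator has $\mathbb E\operatorname{Dist}^2(\hat g,g^\theta)\gtrsim\ell^{-2/k}$.*

*Proof.* We have $\langle g^\theta,g^{\theta'}\rangle\ge0$. Also $\theta_a=\langle g^\theta,\psi^a\rangle/\langle g^\theta,\psi^0\rangle$, and the denominator is at least $1/\sqrt2$. Thus $|\theta-\theta'|\lesssim\operatorname{Dist}(g^\theta,g^{\theta'})$. If $g^{\hat\theta}$ is the member of the family nearest to $\hat g$, then $|\hat\theta-\theta|\lesssim\operatorname{Dist}(\hat g,g^\theta)$.

Put $Z=\nabla(\chi\mu p_\theta)/(\mu p_\theta)=\chi\nabla\log\mu+\chi\mathsf s+\nabla\chi$. Integrate by parts in $\theta$ with $(X,Y)$ fixed. Since $\mu$ vanishes on the boundary,

$$\mathbb E\,(\hat\theta-\theta)^\top PZ=\mathbb E[\chi\operatorname{tr}P]\ge\ell/4 .$$

We also have $\mathbb E|PZ|^2\lesssim\ell^{2+2/k}$. The Cauchy–Schwarz inequality gives the claim. ∎

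If one value of $\mathcal I$ satisfies the first inequality for every $\ell$, then taking $\ell=\lceil\mathcal I^{k/(k+2)}\rceil$ gives

$$\mathbb E\operatorname{Dist}^2(\hat g,g^\theta)\gtrsim\min\{1,1/\mathcal I\}^{2/(k+2)}.\tag{8}$$

By default we take $P=I$ and $\chi=1$.

**A cutoff.** When $n\le c_0d$ and $d$ is large, we sometimes use

$$\chi_0=\min\big\{1,\ (4\sigma_{\min}(S)/\sqrt d-1)_+\big\}.$$

On $\{\chi_0>0\}$ we have $SS^\top\succeq(d/16)I$. Almost everywhere $|\partial_a\chi_0|\le4\|H^a\|_F/\sqrt d$, and the gradient vanishes where $\sigma_{\min}(S)>\sqrt d/2$. Fact A.3 therefore gives

$$\mathbb E\chi_0\ge\tfrac12,\qquad\mathbb E|\nabla\chi_0|^2\lesssim\ell ne^{-cd}\lesssim\ell n^2/d.\tag{9}$$

### C.2 Proof of Proposition 5.1

**Step 1. A matrix known up to scale.** Let $K=NK_0$, where $K_0$ is a fixed symmetric matrix of rank $R$. Then $Y=(\Psi^0+\sum_a\theta_a\Psi^a)K_0+\Xi$, so

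$$\mathsf s_a=\sigma^{-2}\langle\Xi,\Psi^aK_0\rangle,\qquad\mathbb E\mathsf s_a^2=n\|K_0\|_F^2/\sigma^2 .$$

This gives (8) with $\mathcal I=n\|K_0\|_F^2/\sigma^2$.

Next take $\ell=2nR$, and let $P$ project onto $\{u:\sum_au_a\Psi^aK_0=0\}$. This subspace has codimension at most $nR$, and $P\mathsf s=0$. Lemma C.1 gives the bound $(nR)^{-2/k}$.

Choose $K_0$ to be an orthogonal projector of rank $R$, and set $\sigma^2=\rho R/d$. Then the model lies in $\mathcal M(\rho,R)$, so the minimax risk is

$$\gtrsim\min\{1,\rho/(nd)\}^{2/(k+2)}+(nR)^{-2/k}.\tag{10}$$

**Step 2. A Gaussian matrix with large noise.** In Steps 2–4, let $K=(G+G^\top)/\sqrt2$, independent of everything else. Given $(\theta,X)$, the matrix $Y$ is centered Gaussian. Its covariance operator on $\mathbb R^{n\times d}$ is

$$\Sigma=\sigma^2I+\Lambda,\qquad\Lambda U=S(S^\top U+U^\top S).$$

The derivative $\Sigma_a=\partial\Sigma/\partial\theta_a$ is

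$$\Sigma_aU=H^a(S^\top U+U^\top S)+S(H^{a\top}U+U^\top H^a).$$

Its Hilbert–Schmidt norm is at most $2\sqrt d\,\|H^aS^\top\|_F+2\|H^a\|_F\|S\|_F$. By (7) and the bound $\|S\|_F^2\lesssim nd$,

$$\mathbb E\|\Sigma_a\|_{HS}^2\lesssim n^2d^2.\tag{11}$$

With $W=\Sigma^{-1}Y$, the score is $\mathsf s_a=\frac12\langle W,\Sigma_aW\rangle-\frac12\operatorname{tr}(\Sigma^{-1}\Sigma_a)$. Its conditional variance is at most $\|\Sigma_a\|_{HS}^2/(2\sigma^4)$. For $\sigma^2=\rho d/2$, we obtain (8) with $\mathcal I\asymp n^2/\rho^2$.

**Step 3. Small noise.** Let $n\le c_0d$ with $d$ large, and work on $\{\chi_0>0\}$. In the singular bases of $S$, with singular values $s_i$,

$$(\Lambda U)_{ij}=s_i^2U_{ij}+\mathbf 1\{j\le n\}\,s_is_jU_{ji}.$$

Hence the kernel of $\Lambda$ is $\mathcal N=\{AS:A^\top=-A\}$. The other eigenvalues have the form $s_i^2$ or $s_i^2+s_j^2$, so they are at least $d/16$.

For antisymmetric $A$ and symmetric $M$, we have $\langle AS,SM\rangle=0$. It follows that

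$$\langle AS,\Sigma_aU\rangle=\langle A,H^a(\Lambda U)^\top\rangle.\tag{12}$$

In particular, $\Sigma_a$ vanishes as a bilinear form on $\mathcal N\times\mathcal N$.

Let $AS$ denote the projection of $Y$ onto $\mathcal N$, and write $W=W_1+\sigma^{-2}AS$. Given $(\theta,X)$, the two summands are independent Gaussians with covariances at most $(16/d)I$ and $\sigma^{-2}I$. The score splits as $\mathsf s=\mathsf s'+\mathsf s''$, where

$$\mathsf s_a'=\tfrac12\langle W_1,\Sigma_aW_1\rangle-\tfrac12\mathbb E[\langle W_1,\Sigma_aW_1\rangle\mid\theta,X],\qquad\mathsf s_a''=\sigma^{-2}\langle AS,\Sigma_aW_1\rangle .$$

By (11),

$$\mathbb E(\chi_0\mathsf s_a')^2\lesssim n^2,\qquad\mathbb E(\chi_0\mathsf s_a'')^2\lesssim n^2d/\sigma^2.\tag{13}$$

For $\rho\le1$ and $\sigma^2=\rho d/2$, (9) and (13) give (8) with $\mathcal I\asymp n^2/\rho$.

**Step 4. Vanishing noise.** Keep the setting of Step 3, but take $\sigma^2=\min\{1,\rho d/2\}$ and $\ell=n^2$. Let $P$ project onto the directions that the reciprocity equations do not constrain:

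$$\Big\{u\in\mathbb R^\ell:\ \sum_au_a\Psi^aY^\top\text{ is symmetric}\Big\}.$$

This subspace depends only on the data, and its codimension is at most $\binom n2\le\ell/2$.

By (12), $\mathsf s_a''=\sigma^{-2}\langle A,H^a(\Lambda W)^\top\rangle$. The matrix $S(\Lambda W)^\top$ is symmetric, so $H^a$ can be replaced by $\Psi^a/N$. Since $\Lambda W=Y-\sigma^2W$,

$$N\mathsf s_a''=\sigma^{-2}\langle A,\Psi^aY^\top\rangle-\langle AW,\Psi^a\rangle .$$

Viewed as a vector indexed by $a$, the first term is annihilated by $P$. The $\Psi^a$ have disjoint supports, so

$$|P\mathsf s''|^2\le\max_{1\le a\le\ell}\|\Psi^a\|_F^2\ \|A\|_2^2\,\|W\|_F^2 .$$

Condition on $(\theta,X)$. The matrix $A$ is centered Gaussian with covariance at most $(16\sigma^2/d)I$. Add an independent Gaussian matrix to make its entries i.i.d. Jensen's inequality and Fact A.3 then give $\mathbb E\|A\|_2^4\lesssim(\sigma^2n/d)^2$.

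Also $\mathbb E\|W\|_F^4\le3(\operatorname{tr}\Sigma^{-1})^2$, and $\operatorname{tr}\Sigma^{-1}\le n^2/\sigma^2+16n\lesssim n^2/\sigma^2$. By Cauchy–Schwarz, the conditional mean of $\|A\|_2^2\|W\|_F^2$ is $O(n^3/d)$.

Let $\nu_a$ count the features that fall in the support of $\psi^a$. It is binomial with mean $O(nd/\ell)$, so

$$\mathbb E\max_a\nu_a\le\log\sum_a\mathbb Ee^{\nu_a}\lesssim\log\ell+nd/\ell .$$

Since $\|\Psi^a\|_F^2\lesssim\ell\nu_a$ and $\ell\le nd$, we conclude that

$$\mathbb E|\chi_0P\mathsf s''|^2\lesssim n^4(1+\log\ell)=\ell^2(1+\log\ell).$$

Together with (9) and the first bound in (13), Lemma C.1 applies with $\mathcal I\lesssim\ell(1+\log\ell)\lesssim\ell^{1+2/k}$. The Bayes risk is therefore $\gtrsim n^{-4/k}$.

**Step 5. Combining the bounds.** For bounded $d$, (10) already has order $\min\{1,r_n\}$, so let $d$ be large. By Fact A.3, the priors of Steps 2–4 lie in $\mathcal M(\rho,R)$ except with probability $Ce^{-cd}$. Here we use $F^4/\|K^2\|_F^2\ge F^2/\|K\|_2^2\ge d/18$. Estimators can be restricted to the unit ball, where the loss is bounded. Hence any of these Bayes bounds that is $\gtrsim d^{-4}$ is also a minimax bound, up to a constant.

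If $n\le c_0d$, Steps 2–4 give

$$\min\{1,(\rho+\rho^2)/n^2\}^{2/(k+2)}+n^{-4/k},$$

which is at least $d^{-4}$. Together with (10), this proves the claim.

If $n>c_0d$, then $w_n\lesssim1/(nR)$ and $\rho/n^2\lesssim\rho/(nd)$. The remaining term $\rho^2/n^2$ exceeds $\rho/(nd)$ only if $\rho/n>1/d$. In that case Step 2 supplies it, with a bound $\gtrsim d^{-4}$. ∎

### C.3 Proof of Proposition 5.2

Let $z$ be uniform on $[1,2]^d$, so that $d\le\|zz^\top\|_F\le4d$.

**Step 1. Revealed positions.** Reveal $z$, and apply Step 1 of App. C.2 with $K_0=zz^\top$ and $\sigma^2=d$. The latent positions $\sqrt Nz_i$ have an allowed law, with $s=\sqrt N$. This gives the lower bound $(nd)^{-2/(k+2)}+n^{-2/k}$, whether or not $K/F$ is revealed.

**Step 2. Hidden positions.** Now let $K=zz^\top$ with $z$ hidden. We prove that $\mathbb E\mathsf s_a^2\lesssim n^2$, by moving $z$ so as to nearly cancel a change in $g$.

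Write $H=H^a$ and $h=h^a$. Let $b(x)=6(x-1)(2-x)$, which has mean one on $[1,2]$ and vanishes at both endpoints. Define

$$D=\operatorname{diag}(b(z_1),\dots,b(z_d)),\qquad\zeta=-d^{-1}DS^\top Hz .$$

Let $q$ be the density of $Y$ given $(\theta,X,z)$. The coordinate $\zeta_j$ vanishes when $z_j\in\{1,2\}$, so $\int\operatorname{div}_z(q\zeta)\,dz=0$. Hence $\mathsf s_a=\mathbb E[Z\mid\theta,X,Y]$, where

$$Z=\frac{\partial_aq+\operatorname{div}_z(q\zeta)}q=\sigma^{-2}\big\langle\Xi,\ (Hz+S\zeta)z^\top+Sz\zeta^\top\big\rangle+\operatorname{div}_z\zeta .$$

Since $\sigma^2=d$ and $|z|^2\le4d$,

$$\mathbb E\mathsf s_a^2\lesssim\mathbb E|Hz+S\zeta|^2+d^{-1}\mathbb E|Sz|^2|\zeta|^2+\mathbb E(\operatorname{div}_z\zeta)^2 .$$

We bound the three terms with $\theta$ fixed.

*First term.* Put $\Gamma_j=I-b(z_j)S_{:,j}S_{:,j}^\top$ and $\eta_j=z_jH_{:,j}$. The pairs $(\Gamma_j,\eta_j)$ are i.i.d. and centered, and

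$$Hz+S\zeta=d^{-1}\sum_{j,l}\Gamma_j\eta_l .$$

Two summands with $j\ne l$ are uncorrelated unless they involve the same unordered pair. Thus the first term is $\lesssim\mathbb E|\Gamma_1\eta_2|^2+\mathbb E|\Gamma_1\eta_1|^2$.

We have $\mathbb E|\Gamma_1\eta_2|^2\le4\,\mathbb E\|\Gamma_1\|_F^2\lesssim n^2$. Also $|\Gamma_1\eta_1|\lesssim|H_{:,1}|+\sqrt n\,|S_{:,1}^\top H_{:,1}|$, and $\mathbb E(S_{:,1}^\top H_{:,1})^2\lesssim n$ because $h\perp g^\theta$. The first term is therefore $O(n^2)$.

*Second term.* Condition on $z$, and put $U_t=(z^\top g^\theta_t)^2$ and $V_t=(z^\top h_t)g^\theta_t$. Then $|Sz|^2=\sum_tU_t$ and $|\zeta|\lesssim d^{-1}|\sum_tV_t|$. The pairs $(U_t,V_t)$ are i.i.d., and $\mathbb EV_t=0$. By Lemma A.1(2),

$$\mathbb E\Big[\sum_tU_t\,\Big|\sum_{t'}V_{t'}\Big|^2\Big]=n\,\mathbb E\big[U_1|V_1|^2\big]+n(n-1)\,\mathbb EU_1\,\mathbb E|V_1|^2\lesssim n^2d^3,$$

where we used $|V_t|^2\lesssim d\,(z^\top h_t)^2$. The second term is $O(n^2)$.

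*Third term.* Let $b'(z)$ be the vector with entries $b'(z_j)$. Differentiation gives

$$\operatorname{div}_z\zeta=-d^{-1}\sum_t(g^\theta_t)^\top\big(b'(z)z^\top+D\big)h_t .$$

Given $z$, the summands are independent and centered. Each has variance $O(d^2)$ by Lemma A.1(1). The third term is $O(n)$.

Now (8) gives the lower bound $n^{-4/(k+2)}$. Together with Step 1, this matches the upper bound of Proposition 4.2.

**Step 3. The upper bound when $K/F$ is revealed.** Put $\bar K=K/F$, and use the batches from Step 2 of Algorithm 1. Start from $h=0$. For an orthonormal basis $(f^a)$ of $V_\ell$, update

$$h\leftarrow\sum_a\Big(\langle h,f^a\rangle+\frac1m\sum_t(y_t-\bar Kh_t)^\top\bar Kf^a_t\Big)f^a .$$

By Lemma A.1 and (4), the new iterate has mean $F\,\Pi_\ell g$ and total variance $\lesssim(\ell/m)(\|h-Fg\|^2+\sigma^2)$.

Choose $\ell$ as in Algorithm 1, with $v_m$ replaced by $1/(md)$ and $w_m$ by $1/m$. Then $\|h/F-g\|^2$ obeys the recursion (6) with these values. Any skipped updates come first, while this error still equals one. Step 4 of App. B.1 now shows that $h/\|h\|$ has squared error $O((nd)^{-2/(k+2)}+n^{-2/k})$. ∎

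### C.4 Proof of Proposition 5.3

Let $K=\mathbf 1z^\top$ with $z\sim N(0,I_d)$, and let $\sigma^2=\rho d/2$. The noise constraint holds except with probability $Ce^{-cd}$. Take the constant in the hypothesis $n\le cd$ small enough that $d$ is large and (9) applies.

The vector of row means of $Y$ is sufficient for $\theta$. Given $(\theta,X)$, its law is $N(0,SS^\top+\sigma^2I/d)$. The Gaussian information formula and (7) give

$$\mathbb E(\chi_0\mathsf s_a)^2\lesssim d^{-2}\,\mathbb E\|H^aS^\top\|_F^2\lesssim n^2/d .$$

By (9), the bound (8) holds with $\mathcal I\asymp n^2/d$. This bound is $\gtrsim1/d$, so it dominates the exceptional probability. ∎
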